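# Sufficient conditions for unique solvability of random absolute value equations and the limits of their improvement

Claude

*Autonomous unpublished manuscript*

**Abstract** Rohn, Hooshyarbakhsh and Farhadsefat recommended, on the basis of a random experiment, the condition $\varrho(|A^{-1}|)<1$ over the condition $\sigma_{\max}(A^{-1})<1$ for unique solvability of $Ax-|x|=b$. We prove that for their own test matrices the preference is reversed when the size $n$ is large. The first condition holds with probability $e^{-\Theta(n^2)}$, the second with probability $e^{-\Theta(n)}$, and no sufficient condition can improve the order of the latter exponent. For Gaussian matrices we also treat weighted $p$-norm conditions, and we find the exact exponent of the first condition when the variance of the entries is much larger than $\sqrt n$ and much smaller than $n$.

## 1 Introduction

Many sufficient conditions are known for the absolute value equation

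$$Ax-|x|=b \tag{1}$$

(where $A\in\mathbb R^{n\times n}$) to have a unique solution for each $b\in\mathbb R^n$; see Wu and Shen [18] and the survey [4]. The two standard ones are the condition

$$\varrho(|A^{-1}|)<1 \tag{2}$$

of Rohn, Hooshyarbakhsh and Farhadsefat [8] and the condition

$$\sigma_{\max}(A^{-1})<1 \tag{3}$$

of Mangasarian and Meyer [5]. Here $\varrho$ is the spectral radius and $\sigma_{\max}$ the largest singular value. Either condition makes the iteration $x^{i+1}=A^{-1}(|x^i|+b)$ converge. In [8] they were compared on 10,000 matrices of sizes up to 100 with entries uniform in $[-10,10]$. Only (2) held in 483 cases and only (3) in 79, and the authors concluded that (2) is generally the better choice.

We determine how this comparison behaves for large matrices, and how much any other condition could gain. Let the entries be independent and identically distributed, with a symmetric, log-concave, subgaussian density of variance $a^2\ge1$, and put $\tau=n/a^2$. For large $\tau$ we prove that

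- (2) holds with probability $e^{-\Theta(\tau^2)}$;
- (3) holds with probability $e^{-\Theta(\tau)}$;
- (1) is uniquely solvable for each $b$ with probability $e^{-\Theta(\tau)}$.

The upper bounds are Theorems 1 and 2, and Theorem 3 constructs enough matrices to match them. In Sect. 6 we deduce the reversal. We also show there that for Gaussian entries the weighted $p$-norm conditions, which connect (3) with (2), change their behaviour at $p=4$. In the last theorem we prove that for Gaussian entries the first exponent is asymptotic to $27\tau^2/(16\pi^2)$ when $\tau\to\infty$ and $\tau=o(\sqrt n)$.

The worst-case loss of (2) has been studied by Rump [13] and Zhang [19]. For random matrices, the closest results concern (3). For fixed $\tau$ and $n\to\infty$ its probability tends to $e^{-\tau/2-\sqrt\tau}$ (Edelman [3] for Gaussian entries, Tao and Vu [15] in general). This limit does not give the rate for a fixed distribution of entries, where $\tau$ grows with $n$. There Nguyen and Vu [7] and Wei [17] proved the upper bound $Ce^{-c\sqrt\tau}$ for subgaussian entries. For our class of distributions we replace $\sqrt\tau$ by the correct order $\tau$, and extend the bound to unique solvability itself. We know of no earlier estimate of the probability of (2).

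## 2 Random model

Let $\xi$ be a subgaussian random variable of variance 1 with a symmetric log-concave density $f$. Let $X$ be an $n\times n$ matrix of independent copies of $\xi$, and

$$A=aX,\qquad a\ge1,\qquad \tau=n/a^2.$$

The experiment in [8] has uniform $\xi$ and $a^2=100/3$. We denote the probabilities of (2), of (3), and of unique solvability for each $b$ by $P_\varrho$, $P_\sigma$ and $P_u$.

Positive constants $c,C$, which may change from line to line, and a sufficiently large constant $\tau_0$ depend only on $f$. Since $n\ge\tau$, the assumption $\tau\ge\tau_0$ makes $n$ large. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $N^+$ for the pseudoinverse.

We use four known facts. In them $Y$ is a $k\times n$ matrix of independent copies of $\xi$, $k\le n$, and $T\ne0$ is a fixed matrix with $n$ rows.

**(F1)** [10] $\ \mathbb P\big(\big|\,\|YT\|_F-\sqrt k\,\|T\|_F\big|>t\big)\le2\exp(-ct^2/\|T\|^2)$.

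**(F2)** [11] The orthogonal projection $z$ of a row of $Y$ onto a fixed $d$-dimensional subspace has density at most $C^d$. Consequently $\mathbb E\|z\|^{-2}\le C/d$ for $d\ge3$.

**(F3)** [9] $\ \mathbb P\big(\sigma_{\min}(Y)\le t(\sqrt n-\sqrt{k-1})\big)\le(Ct)^{n-k+1}+e^{-cn}$.

**(F4)** [16, Theorems 4.4.5 and 8.7.1] $\ \mathbb P(\|Y\|>C\sqrt n)\le e^{-n}$. If a $k\times n$ matrix $Z$ has independent centred entries of subgaussian norm at most $C$, then for $2\le p<\infty$

$$\mathbb E\max_{\|x\|=1}\|ZTx\|_p\le C_p\big(k^{1/p}\|T\|+\|T\|_F\big).$$

As in [15], we look at $X^{-1}$ through the kernel of a submatrix. Let $N$ consist of the first $n-k$ rows of $X$ and $Y$ of the last $k$. Let the columns of $Q$ be an orthonormal basis of $\ker N$, and put $G=YQ$. Multiplication by $X$ shows that almost surely

$$X^{-1}=\big(\,N^+-QG^{-1}YN^+,\ \ QG^{-1}\,\big). \tag{4}$$

Also, if $d_i$ is the distance of the $i$th row of $N$ from the span of its other rows, then

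$$\|N^+\|_F^2=\sum_i d_i^{-2}. \tag{5}$$

We shall need a simple form of no-gaps delocalization [12].

**Lemma 1** *There is $\varepsilon>0$ with the following property. Let $N$ be an $m\times n$ matrix of independent copies of $\xi$, $0.9n\le m\le n$. With probability at least $1-2e^{-n}$, each unit vector $y$ with $\|Ny\|\le\varepsilon\sqrt n$ has at least $0.6n$ entries of modulus at least $\varepsilon/\sqrt n$.*

*Proof* Let $\varepsilon\le1/4$. The vectors of the unit ball with at most $0.6n$ nonzero entries have an $\varepsilon$-net of size at most $2^n(3/\varepsilon)^{0.6n}$. A vector $y$ violating the assertion lies within $2\varepsilon$ of a point $z$ of this net. Then $\|z\|\ge1/2$, and $\|Nz\|\le C\varepsilon\sqrt n$ provided $\|N\|\le C\sqrt n$.

For fixed $z$ with $\|z\|\ge1/2$, the entries of $Nz$ are independent and have bounded densities by (F2). So $\|Nz\|\le C\varepsilon\sqrt n$ has probability at most $(C\varepsilon)^{0.9n}$. For small $\varepsilon$ the sum over the net is at most $e^{-n}$, and (F4) completes the proof. $\square$

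## 3 Upper bound for any sufficient condition

Any sufficient condition holds with probability at most $P_u$, so the following theorem limits all of them.

**Theorem 1** *If $\tau\ge\tau_0$, then $P_u\le e^{-c\tau}$.*

*Proof* (a) We first show that for each $h\ge1$

$$\mathbb P(\|X^{-1}\|\le h)\le Ce^{-cn/h^2}. \tag{6}$$

Put $k=\lfloor\sqrt n/(40h)\rfloor$. We may assume $k\ge1$, since otherwise (6) is trivial. The ranges of $N^+$ and $Q$ are orthogonal, so by (4) the inequality $\|X^{-1}\|\le h$ implies

$$\|N^+\|\le h,\qquad \|YN^+\|_F\le\|G\|_F\,\|G^{-1}YN^+\|\le h\|G\|_F. \tag{7}$$

Choose at least $n/(2k)$ disjoint groups of $k$ rows of $N$. Project the rows of a group onto the orthogonal complement of the remaining rows of $N$, which has dimension $2k$. By (F1), the group satisfies $\sum d_i^2\le8k^2$ except with probability $2e^{-ck^2}$, and then $\sum d_i^{-2}\ge1/8$. By Markov's inequality, at least half of the groups do so, except with probability $4e^{-ck^2}$. In that case (5) gives $\|N^+\|_F^2\ge n/(32k)$.

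Fix $N$ with this property and with $\|N^+\|\le h$. By (F1), except with probability $Ce^{-cn/h^2}$,

$$\|YN^+\|_F\ge\sqrt n/12,\qquad h\|G\|_F\le2hk\le\sqrt n/20.$$

This contradicts (7), and (6) follows.

(b) Assume that both $X$ and $X^T$ have the property of Lemma 1. If $u,y$ are unit vectors with $\|X^Tu\|\le\varepsilon\sqrt n$ and $\|Xy\|\le\varepsilon\sqrt n$, their large entries share at least $0.2n$ positions. Hence

$$|u|^T|y|\ge\theta:=0.2\,\varepsilon^2. \tag{8}$$

Suppose that $0<s:=\sigma_{\min}(X)<\theta/a$, and take unit vectors $u,v$ with $X^Tu=sv$. Let $S$ be a diagonal sign matrix with $Su=|u|$. We look for an eigenvector of $w\mapsto|X^{-1}Sw|$, as in the theory of the sign-real spectral radius [13], within the set

$$\mathcal W=\{w\ge0:\ |u|^Tw=1,\ \|w\|\le1/\theta\}.$$

This set is compact and convex, and it contains $|u|$.

For $w\in\mathcal W$ put $y=X^{-1}Sw$. Then $v^Ty=u^TSw/s=1/s$, so $\|y\|\ge1/s$ and $\|Xy\|\le1/\theta\le\|y\|$. For large $n$, (8) therefore gives

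$$\lambda:=|u|^T|y|\ge\theta\|y\|\ge\theta/s>a.$$

Thus $w\mapsto|y|/\lambda$ maps $\mathcal W$ continuously into itself. By Brouwer's theorem it has a fixed point. At this point $y\ne0$ and $|Ay|=aw\le|y|$.

As $x_i$ ranges over $\mathbb R$, the difference $|x_i+y_i|-|x_i|$ takes all values in $[-|y_i|,|y_i|]$. So there is an $x$ with $|x+y|-|x|=Ay$. Then $x$ and $x+y$ solve (1) for the same $b$, and unique solvability fails.

(c) By (b), Lemma 1 and (6),

$$P_u\le4e^{-n}+\mathbb P(\|X^{-1}\|\le a/\theta)\le Ce^{-c\tau}.$$

For $\tau\ge\tau_0$ the factor $C$ can be absorbed in the exponent. $\square$

## 4 Upper bound for the spectral radius condition

The next theorem is the main estimate. Lemma 1 is not sufficient for it, because the exceptional probability $e^{-n}$ is far too large. We must control many rows of $X^{-1}$ at once.

**Theorem 2** *If $\tau\ge\tau_0$, then $P_\varrho\le e^{-c\tau^2}$.*

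*Proof* (a) If (2) holds, then $|X^{-1}|w\le aw$ for some $w>0$. Let $J$ index the $\lfloor n/4\rfloor$ smallest entries of $w$. Then

$$\sum_{j\notin J}|(X^{-1})_{ij}|\le a\qquad(i\in J). \tag{9}$$

We bound the probability that such a set $J$ exists. By (F1) we may assume $\|X\|_F\le2n$, at the cost of $2e^{-cn^2}$. Put $k=\lfloor\tau/(8L^2)\rfloor$, where the constant $L\ge1$ will be chosen at the end. We may assume $k\ge2$. The constants in (b)–(d) do not depend on $L$.

(b) For a set $K$ of $k$ indices, let $V$ be the span of the columns of $X$ outside $K$. Let the columns of $Q$ be a uniformly random orthonormal basis of $V^\perp$. Put $G=Q^TX_K$, where $X_K$ consists of the columns in $K$. By the transposed form of (4), the rows of $X^{-1}$ indexed by $K$ form the matrix $G^{-1}Q^T$.

Call $K$ *good* if $\|G\|_F\le2k$. By (F1), a given $K$ fails to be good with probability at most $2e^{-ck^2}$. Since $k\le n/8$, a set of $\lfloor n/4\rfloor$ indices contains at least the fraction $8^{-k}$ of all sets $K$. By Markov's inequality, every such set contains a good $K$, except with probability $2\cdot8^ke^{-ck^2}$.

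(c) Fix $K$ and put $d=n-k$. We compare the distribution of $V$ with the uniform distribution $dV$ on $d$-dimensional subspaces. The Blaschke–Petkantschin formula [14, Theorem 7.2.1] states that for $\Phi\ge0$

$$\int_{(\mathbb R^n)^d}\Phi=\kappa\int\Big(\int_{V^d}\Phi\,\Delta^k\Big)dV,$$

where $\Delta$ is the volume of the parallelepiped spanned by the $d$ arguments and $\kappa$ depends only on $n,d$.

First take for $\Phi$ the standard Gaussian density. A standard Gaussian $d\times d$ matrix $\Gamma$ satisfies $\mathbb E|\det\Gamma|^k\ge(\mathbb E\det\Gamma^2)^{k/2}=(d!)^{k/2}$. Hence $\kappa\le(2\pi e/d)^{kd/2}$.

Now take for $\Phi$ the density of the columns outside $K$, restricted to Frobenius norm at most $2n$. There $\Delta\le(4n^2/d)^{d/2}$ by Hadamard's inequality. The integral over $V$ of the density of one column is the density at the origin of its projection onto $V^\perp$. This density is log-concave and symmetric, hence continuous at the origin, where it is at most $C^k$ by (F2).

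Multiplying these bounds, we see that the restricted distribution of $V$, and hence of $Q$, has density at most $C^{nk}$ with respect to the uniform one. Given $Q$ and the columns outside $K$, the matrix $G$ has density at most $C^{k^2}$ by (F2). The ball $\|G\|_F\le2k$ has volume at most $C^{k^2}$. Therefore, at the cost of a factor $C^{nk}$, we may treat $G$ as a fixed nonsingular matrix in this ball and $Q$ as uniformly distributed.

(d) Do so, and fix $J\supset K$. Let $z_1,\dots,z_k$ be the rows of $G^{-1}Q^T$, and let $h_l$ be the distance of $z_l$ from the span of $z_1,\dots,z_{l-1}$. The number $h_l$ depends only on $G$, and it is at least the reciprocal of the length of the $l$th column of $G$. At least $k/2$ columns have squared length at most $8k$. For these,

$$h_l\ge La/\sqrt n. \tag{10}$$

Given $z_1,\dots,z_{l-1}$, the vector $z_l$ is a fixed vector plus $h_l\omega$. Here $\omega$ is uniform on the unit sphere of their orthogonal complement $E$. Since $\dim E\ge7n/8$, the space $E$ contains a subspace $E_0$ of dimension $m=\lceil n/2\rceil$ whose vectors vanish on $J$.

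The ball $\sum_{j\notin J}|z_j|\le a$ is covered by $8^n$ Euclidean balls of radius $a/\sqrt n$: round each coordinate towards zero to a multiple of $a/n$. So if (10) holds and $z_l$ satisfies the inequality in (9), then the projection of $\omega$ onto $E_0$ lies in one of $8^n$ fixed balls of radius $1/L$. This projection has density at most $(Cn)^{m/2}$, so the conditional probability is at most $C^nL^{-n/2}$. Hence all $k$ rows satisfy (9) with probability at most $C^{nk}L^{-nk/4}$.

(e) There are at most $4^n$ pairs $K\subset J$. Collecting the estimates, we get

$$P_\varrho\le2e^{-cn^2}+2\cdot8^ke^{-ck^2}+4^nC^{nk}L^{-nk/4}.$$

Choose $L$ so that the last term is at most $e^{-nk}$. Since $k$ is of order $\tau\le n$, the theorem follows. $\square$

The general convergence theorem of [8] allows a preconditioner $R$, and its hypothesis for (1) implies $\varrho(|I-RA|+|R|)<1$. This is no weaker than (2), as is known in interval analysis [6]. Indeed, if $(|I-RA|+|R|)w<w$ with $w>0$, then

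$$|A^{-1}|w\le(I-|I-RA|)^{-1}|R|w<w.$$

Thus Theorem 2 also covers the best choice of $R$ for each $A$.

## 5 Construction attaining both bounds

We leave most rows of $X$ typical and bias the remaining ones towards their kernel.

**Theorem 3** *There is $c_0>0$ such that for large $n$ and $2\le k\le c_0n$, the inequalities*

$$\|X^{-1}\|\le C\Big(\frac{\sqrt n}{k}+\sqrt{\frac kn}\Big),\qquad\|X^{-1}\|_F\le C\sqrt{\frac nk} \tag{11}$$

*hold simultaneously with probability at least $e^{-Ck^2}$. Moreover, if $\tau\ge\tau_0$, then*

$$P_\sigma\ge e^{-C\tau},\qquad P_\varrho\ge e^{-C\tau^2}.$$

*Proof* (a) We use the notation of (4) and take $c_0\le0.1$. By (F2), (F3) and (5), with probability at least $1/2$ the matrix $N$ has the property of Lemma 1 and satisfies

$$\|N^+\|\le C\sqrt n/k,\qquad\|N^+\|_F\le C\sqrt{n/k}.$$

Fix such an $N$. Let $F\supset\ker N$ be spanned by the eigenvectors of $N^TN$ with eigenvalues at most $\varepsilon^2n$. By Lemma 1, $\|y\|_1\ge c\sqrt n\,\|y\|$ for $y\in F$.

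Let $L$ be a constant to be chosen. Apply the Hahn–Banach theorem in the $1$-norm to each row of $L\sqrt k\,Q^T$, viewed as a functional on $F$. We obtain a $k\times n$ matrix $\Lambda$ with

$$\Lambda y=L\sqrt k\,Q^Ty\quad(y\in F),\qquad|\Lambda_{ij}|\le CL\sqrt{k/n}.$$

In particular $\Lambda Q=L\sqrt k\,I$ and $\|\Lambda\|_F\le CLk$. Let $\Pi$ be the orthogonal projection onto $F^\perp$. Since $Q^TN^+=0$ and $\|\Pi N^+\|\le1/(\varepsilon\sqrt n)$,

$$\|\Lambda N^+\|=\|\Lambda\Pi N^+\|\le CLk/\sqrt n,$$

and the same bound holds in the Frobenius norm.

(b) Give the independent entries $Y_{ij}$ the new densities

$$f(t)\big(1+\Lambda_{ij}\operatorname{sgn}(t)/\mathbb E|\xi|\big).$$

These are densities if $c_0$ is small enough in terms of $L$. The mean of $Y$ is now $\Lambda$, and the distribution of $|Y_{ij}|$ is unchanged. So (F4) applies to $Z=Y-\Lambda$ with constants independent of $L$. With new probability at least $1/2$,

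$$\|ZQ\|\le C_1\sqrt k,\qquad\|ZN^+\|\le C_1\sqrt{n/k}.$$

Choose $L=C_1+1$. On this event,

$$\|G^{-1}\|\le\frac1{\sqrt k},\qquad\|YN^+\|\le C\Big(\sqrt{\frac nk}+\frac k{\sqrt n}\Big),\qquad\|YN^+\|_F\le C\sqrt n,$$

and (4) gives (11).

Under the original distribution, the likelihood ratio has second moment

$$\prod_{i,j}\big(1+\Lambda_{ij}^2/(\mathbb E|\xi|)^2\big)\le e^{Ck^2}.$$

By the Cauchy–Schwarz inequality, the original probability of the event is at least $e^{-Ck^2}/4$. This proves the first assertion.

(c) Let $C_2$ be a large constant. For $k=\lceil C_2\sqrt\tau\rceil$ we have $k=O(\sqrt n)$, and (11) gives $\|X^{-1}\|<a$. Hence $P_\sigma\ge e^{-C\tau}$.

For $k=\lceil C_2\tau\rceil$ it gives $\varrho(|X^{-1}|)\le\|X^{-1}\|_F<a$. Hence $P_\varrho\ge e^{-C\tau^2}$, provided that $k\le c_0n$.

(d) In the remaining case $\tau\ge cn$, and it suffices to prove $P_\varrho\ge e^{-Cn^2}$. The Hartley matrix $H_{ij}=\cos(2\pi ij/n)+\sin(2\pi ij/n)$ satisfies $H^TH=nI$ and $|H_{ij}|\le\sqrt2$. A symmetric unimodal distribution on $[-r,r]$ has variance at most $r^2/3$, so $f\ge c$ on $[-1.7,1.7]$.

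Consider the cube of matrices with $|X_{ij}-1.1H_{ij}|\le\eta$, where $\eta\le0.1$ is a small constant. By (F4), at least half of its volume satisfies $\|X-1.1H\|<0.1\sqrt n$. There $\sigma_{\min}(X)>\sqrt n$, hence $\|X^{-1}\|_F<1\le a$. This part of the cube has probability at least $(2c\eta)^{n^2}/2$. $\square$

## 6 Comparison of the conditions

Theorems 1–3 immediately give the following result.

**Theorem 4** *If $\tau\ge\tau_0$, then*

$$e^{-C\tau^2}\le P_\varrho\le e^{-c\tau^2},\qquad e^{-C\tau}\le P_\sigma\le P_u\le e^{-c\tau}.$$

*In particular, for independent entries uniform in $[-10,10]$ and all sufficiently large $n$,*

$$\frac{\mathbb P\big(\text{(2) holds and (3) fails}\big)}{\mathbb P\big(\text{(3) holds and (2) fails}\big)}\le e^{-cn^2}.$$

Thus the merged condition of [8], which requires (2) or (3), holds with probability at most $(1+e^{-c\tau^2})P_\sigma$. Among the matrices for which the iteration converges to a unique solution for each $b$, the hypothesis of the convergence theorem of [8] covers a fraction at most $e^{-c\tau^2}$.

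There is no conflict with the counts in [8], which pool sizes with $\tau\le3$. For a rank-one matrix we have $\varrho(|vu^T|)=|u|^T|v|\le\sigma_{\max}(vu^T)$, so (2) has the advantage when one singular value dominates $A^{-1}$.

The two conditions belong to one family. For $1\le p\le\infty$, the iteration is a contraction if

$$\|W^{-1}A^{-1}W\|_p<1\quad\text{for some positive diagonal matrix }W. \tag{12}$$

For $p=\infty$ this is (2), and for $p=2$ it is (3) with optimal scaling. Let $P^{(p)}$ be the probability of (12). By transposition it is the same for conjugate exponents, so we consider $p\ge2$.

**Theorem 5** *Let $2\le p<\infty$ and $\tau_p=\max\{\tau,\ \tau^2n^{-4/p}\}$. If $\tau\ge\tau_0$, then $P^{(p)}\le e^{-c\tau_p}$. If in addition $\xi$ is Gaussian, then $P^{(p)}\ge e^{-C\tau_p}$. Here $c,C,\tau_0$ may also depend on $p$.*

*Proof* Under (12), each row of $W^{-1}A^{-1}W$ has $1$-norm less than $n^{1/p}$, so $\varrho(|A^{-1}|)<n^{1/p}$. The upper bound follows from Theorem 1 if $\tau_p=\tau$. Otherwise it follows from Theorem 2 with $an^{1/p}$ in place of $a$.

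In the Gaussian case, $X^{-1}$ has the same distribution as $OX^{-1}$, where $O$ is an independent uniformly distributed orthogonal matrix. In the polar decomposition of a standard Gaussian matrix $\Gamma$, the two factors are independent, the orthogonal one is uniform, and the symmetric one has mean $c_nI$ with $c_n\ge c\sqrt n$. We also have $\|x\|\le n^{1/2-1/p}\|x\|_p$. So Jensen's inequality and (F4) give, for fixed $T$,

$$\mathbb E\|OT\|_p\le Cn^{-1/p}\,\mathbb E\max_{\|x\|=1}\|\Gamma Tx\|_p\le C\big(\|T\|+n^{-1/p}\|T\|_F\big).$$

Take $k=\lceil C_2\sqrt{\tau_p}\rceil=o(n)$ with $C_2$ large. If $T=X^{-1}$ satisfies (11), the right-hand side is less than $a/2$. Markov's inequality and Theorem 3 finish the proof. $\square$

For Gaussian entries of fixed variance $a^2\ge1$, the exponent therefore has the best possible order $n$ exactly when $4/3\le p\le4$. For $p>4$ its order is $n^{2-4/p}$.

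## 7 Exact exponent for Gaussian matrices

**Theorem 6** *Let $\xi$ be Gaussian, and let $n\to\infty$ with $\tau\to\infty$ and $\tau=o(\sqrt n)$. Then*

$$\log P_\varrho=-\Big(\frac{27}{16\pi^2}+o(1)\Big)\tau^2 .$$

The proof leads to the lower tail of $\|X^{-1}\|_F^2$. For complex matrices this statistic was studied by Chen and Its [1] through Painlevé equations. We use instead the bidiagonal model [2]. It states that $X$ has the same singular value distribution as the upper bidiagonal matrix $B$ with $B_{jj}=\alpha_j$ and $B_{j,j+1}=-\beta_j$, where $\alpha_j,\beta_j$ are independent $\chi$ variables with $j$ degrees of freedom. The inverse $M=B^{-1}$ has entries

$$M_{ij}=\frac1{\alpha_j}\prod_{l=i}^{j-1}\frac{\beta_l}{\alpha_l}\qquad(i\le j). \tag{13}$$

*Proof* (a) Put $\Psi(M)=\mathbb E_g\|Mg\|$, where $g$ is a standard Gaussian vector. This is an orthogonally invariant norm, and $\Psi(M)\le\|M\|_F\le C\Psi(M)$.

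The matrix $X^{-1}$ is distributed as $O_1MO_2$ with independent uniform orthogonal $O_1,O_2$. Write its rows as $r_i\omega_i^T$ with $\|\omega_i\|=1$. The vector $r>0$ depends only on $M$ and $O_1$, and $\|r\|=\|M\|_F$. Given $M$ and $O_1$, each $\omega_i$ is uniform on the sphere.

By the Collatz–Wielandt bounds with test vector $r$, the number $\varrho(|X^{-1}|)$ lies between the smallest and the largest of the numbers $|\omega_i|^Tr$. Each of them is a $\|M\|_F$-Lipschitz function of $\omega_i$ with mean $(1+o(1))\sqrt{2/(\pi n)}\,\|r\|_1$. In turn, $\|r\|_1/\sqrt n$ has mean $(1+o(1))\Psi(M)$. It is a $\|M\|$-Lipschitz function of $O_1$ in the Frobenius norm, unaffected by the signs of the rows of $O_1$.

On the unit sphere and on $SO(n)$, a 1-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$ [16, Chap. 5]. Hence, for fixed $\eta>0$ and large $n$,

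$$\big|\varrho(|X^{-1}|)-\sqrt{2/\pi}\,\Psi(M)\big|\le\eta\Psi(M)$$

except with probability $e^{-c_\eta n}$. This is negligible, because $\tau^2=o(n)$.

It therefore suffices to prove that, if $\lambda=n/s\to\infty$ and $\lambda=o(\sqrt n)$, then

$$\log\mathbb P\big(\Psi(M)^2\le s\big)=-\big(\tfrac{27}{64}+o(1)\big)\lambda^2. \tag{14}$$

The theorem follows by taking $s/a^2$ arbitrarily close to $\pi/2$.

(b) *Lower bound.* Put $m=\lfloor n\lambda^{-5/4}\rfloor$ and $\delta_j=\frac3{2s}(n/j)^{2/3}$. Then $m\to\infty$ and $m=o(s)$. Uniformly for $j>m$, we have $\delta_j\to0$ and $j\delta_j\to\infty$.

Change the distribution by multiplying $\alpha_j^2$ by $e^{\delta_j/2}$ and $\beta_j^2$ by $e^{-\delta_j/2}$ for $j>m$. Under the new distribution, the logarithm of the likelihood ratio has variance $O(\lambda^2)$ and mean at most

$$\sum_{j>m}\frac j2\big(e^{\delta_j/2}+e^{-\delta_j/2}-2\big)=(1+o(1))\sum_{j>m}\frac{j\delta_j^2}8=\big(\tfrac{27}{64}+o(1)\big)\lambda^2 .$$

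By (13) and the monotonicity of $\delta_j$,

$$\mathbb EM_{ij}^2\le\frac{e^{-(1-o(1))(j-i)\delta_j}}{j-2}\qquad(m<i\le j).$$

The sum of these expectations is at most $(1+o(1))\sum_j1/(j\delta_j)\le(1+o(1))s$.

We claim that the first $m$ rows of $M$ contribute $o(s)$ to $\|M\|_F^2$ in probability. The leading $m\times m$ block of $B$ is the bidiagonal model of a Gaussian matrix $\Gamma$ of order $m$. For a fixed unit vector $\omega$, the variable $\|\Gamma^{-1}\omega\|$ is distributed as $1/|\xi|$. Taking $\omega$ random and using the Paley–Zygmund inequality shows that $\|\Gamma^{-1}\|_F^2=O(m)$ in probability. Also $\sum_{i\le m}M_{im}^2=O(1)$ in probability, since the left orthogonal factor in the bidiagonalization fixes the $m$th coordinate vector. Finally, $M_{ij}=M_{im}\beta_mM_{m+1,j}$ for $i\le m<j$, and by the Cauchy–Schwarz inequality

$$\mathbb E\,\beta_m^2\sum_{j>m}M_{m+1,j}^2\le m\sum_{j>m}\frac{e^{-(j-m-1)/s}}{j-2}=O(\sqrt{ms})=o(s).$$

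This proves the claim.

By Markov's inequality, for fixed $\eta>0$ the event $\|M\|_F^2\le(1+\eta)s$ has new probability bounded away from zero. By Chebyshev's inequality for the logarithm of the likelihood ratio, its original probability is at least $\exp(-(27/64+o(1))\lambda^2)$. Replacing $s$ by $s/(1+\eta)$ and letting $\eta\to0$ gives the lower bound in (14).

(c) *One diagonal block.* Fix an integer $q$ and put $\ell=\lfloor n/q\rfloor$. For $1\le r\le q$, let $T_r$ be the squared Frobenius norm of the diagonal block of $M$ with indices in $((r-1)\ell,r\ell]$. The $T_r$ are independent. We claim that for fixed $t>0$

$$\mathbb P(T_r\le ts)\le\exp\Big(-(1-o(1))\frac{\kappa_r\lambda^2}{t^2}\Big),\qquad\kappa_r=\frac{r-1}{8r^2q^2}. \tag{15}$$

Let $r\ge2$, fix a small $\gamma>0$, and put $\delta=(1-\gamma)^4/(rts)$. Apart from an event of probability exponentially small in $n$, we have $\alpha_j^2\le(1+\gamma)r\ell$ throughout the block.

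Let $\zeta_l=\log(\alpha_l^2/\beta_l^2)$. For $0\le h\le\gamma\ell$, let $Z_h$ be the average of $\zeta_i+\dots+\zeta_{i+h-1}$ over the $\ell-h$ pairs $(i,i+h)$ in the block. Jensen's inequality and (13) give

$$T_r\ge\frac{1-\gamma}{(1+\gamma)r}\sum_{0\le h\le\gamma\ell}e^{-Z_h}. \tag{16}$$

The coefficient of each $\zeta_l$ in $Z_h$ lies between $0$ and $h/((1-\gamma)\ell)$. For $u=o(l)$,

$$\log\mathbb Ee^{u\zeta_l}=\log\frac{\Gamma(l/2+u)\Gamma(l/2-u)}{\Gamma(l/2)^2}=(2+o(1))\frac{u^2}l,$$

where $\Gamma$ now denotes the gamma function. So Chernoff's bound gives, uniformly in $h$,

$$\mathbb P(Z_h>h\delta)\le\exp\big(-(1-o(1))(1-\gamma)^2(r-1)\delta^2\ell^2/8\big).$$

Give $h$ the weight $e^{-h\delta}$. The total weight is $(1+o(1))/\delta$, because $\delta\to0$ and $\delta\ell\to\infty$. By Markov's inequality, the values $h$ with $Z_h\le h\delta$ carry at least the fraction $1-\gamma$ of this weight, except with probability $1/\gamma$ times the last bound. In that case (16) gives $T_r>ts$. Letting $\gamma\to0$ proves (15).

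(d) *Upper bound.* Let $\Psi(M)^2\le s$ and fix $0<\eta<1$. Form $M'$ by keeping only the $q$ diagonal blocks and shrinking the $r$th to squared Frobenius norm $\min\{T_r,\eta s\}$. Neither operation increases an orthogonally invariant norm. The Gaussian Poincaré inequality gives

$$\sum_r\min\{T_r,\eta s\}=\|M'\|_F^2\le\Psi(M')^2+\|M'\|^2\le(1+\eta)s.$$

Discard the at most $2/\eta$ blocks with $T_r>\eta s$. For the others, round $T_r/s$ up to a multiple $t_r$ of $\eta/q$, so that $\sum t_r\le1+2\eta$. The number of possible outcomes is bounded independently of $n$. For each outcome, Hölder's inequality and $\kappa_r\le q^{-2}$ give

$$\sum_{r\text{ kept}}\frac{\kappa_r}{t_r^2}\ge\frac1{(1+2\eta)^2}\Big(\sum_{r=1}^q\kappa_r^{1/3}-\frac2{\eta q^{2/3}}\Big)^3 .$$

The expression in the large parentheses tends to $3/4$ as $q\to\infty$. Apply (15) and independence, then let $q\to\infty$ and $\eta\to0$. This gives the upper bound in (14). $\square$

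The exponent in Theorem 6 equals Edelman's leading term $\tau/2$ at $\tau=8\pi^2/27$. For the variance used in [8] this corresponds to $n\approx97$. The figure is only indicative, since lower-order terms matter at such a small $\tau$.

## 8 Conclusion

For the test matrices of [8], the spectral radius condition holds with probability $e^{-\Theta(n^2)}$, even with the best preconditioner. This can be improved to $e^{-\Theta(n)}$, as the singular value condition shows, and no sufficient condition can improve the order of the exponent further. Our constants are not explicit, so we have not located the size at which the reversal first occurs. The exact constants in the exponents for uniform entries remain open, as does the lower bound of Theorem 5 for non-Gaussian entries and $2<p<\infty$.
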